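\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\newcommand{\Ind}{\mathbb I}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\Lop}{\mathcal L}
\newcommand{\Gap}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Efficient Inference under Nonmonotone Missingness,\\ One Modality at a Time}
\author{Claude}
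\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each of $p$ modalities can be missing, there are $2^p$ observed patterns and complete cases are exponentially rare. General constructions of the semiparametric efficient estimator work pattern by pattern, and their guarantees deteriorate with the inverse probability of a complete case.

We show that efficiency can instead be checked and achieved one modality at a time. Under a curvature condition, the excess variance of any unbiased estimating function is at most a dimension-free multiple of the total variance removable by $p$ single-modality corrections. For a target involving a bounded number of modalities, $O(p\log(1/\delta))$ least-squares regressions therefore reach the efficiency bound within $\delta$, up to the regression errors. The estimator is unbiased whatever the regressions return, and the result covers known nonmonotone missing-at-random mechanisms. The condition allows strong dependence. Under independent missingness it holds at every missing rate for walk-summable Gaussian copulas, and for every Gaussian copula when the rate is at most one third of the smallest correlation eigenvalue. At small missing rates, our threshold is sharp up to a universal constant. Under an additional summability condition, we also prove a matching local minimax lower bound that holds uniformly in $p$, including for samples with no complete cases.
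\end{abstract}

\section{Introduction}\label{sec:intro}

Surveys, health records and multi-omics studies often contain many variables, any of which may be absent for a given unit. If each of $100$ variables is missing independently with probability $0.2$, about two units in ten billion are complete, and almost every pattern in a sample occurs only once. \citet{xu} introduced the RAY estimator, a closed-form approximation to the efficient estimator that remains valid under arbitrary imputation. They left open how to handle many overlapping patterns, how to dispense with complete cases, and how to obtain observable weights under missing at random without a further nuisance function. We address these questions together, with the aim of attaining the efficiency bound itself.

\paragraph{Full data and target parameter.}
Let $Z=(Z_1,\dots,Z_p)\sim P$, with modalities in standard Borel spaces. The target is $\theta=\E\psi(Z)$ for a known $\psi\in L^2(P)$. Remark~\ref{rem:Z} discusses Z-estimation.

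\paragraph{Missing data pattern.}
We observe $N$ independent copies of $O=(R,Z_R)$, where $R\subseteq[p]$. Write $r-j$, $r-jl$ and $r+j$ for $r\setminus\{j\}$, $r\setminus\{j,l\}$ and $r\cup\{j\}$. The record with modality $j$ masked is $O_{-j}=(R-j,Z_{R-j})$.

\paragraph{Missingness mechanisms.}
We bound the odds of missing a single modality. No dimension-free lower bound is placed on the probability of a complete case.

\begin{assumption}[MAR with bounded odds]\label{as:mar}
The propensities $\mathbb P(R=r\mid Z)=\pi_r(Z_r)$ are known and positive for all $r\subseteq[p]$. There are constants $0<\kappa_-\le\kappa_+<\infty$ with
\[
\kappa_-\le\kappa_{r,j}:=\pi_{r-j}/\pi_r\le\kappa_+\qquad(j\in r\subseteq[p]).
\]
\end{assumption}

This assumption is in force throughout. Its simplest case is \emph{itemwise MCAR at rate $\eps$}, in which modalities are missing independently of one another and of $Z$, each with probability $\eps\in(0,1)$. There we take $\kappa_\pm=\kappa:=\eps/(1-\eps)$.

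\paragraph{Semiparametric efficiency lower bound.}
A square-integrable function $\varphi$ of $O$ is a family $(\varphi_r(Z_r))_r$, with $\|\varphi\|^2=\sum_r\E[\pi_r\varphi_r^2]$. Call it \emph{unbiased for $\psi$} if $\E[\varphi\mid Z]=\psi$. Let $\A_r=\E[\,\cdot\mid Z_r]$, $\M=\sum_r\pi_r\A_r$ and $\Lop h=(\A_rh)_r$. The efficient estimating function and the efficiency bound are \citep{rrz,tsiatis}
\[
\varphi^\star=\Lop\M^{-1}\psi,\qquad V^\star=\Var(\varphi^\star).
\]
The \emph{efficiency gap} of an unbiased $\varphi$ is $\Gap(\varphi)=\Var(\varphi)-V^\star=\|\varphi-\varphi^\star\|^2$. Each term of the usual Neumann series for $\M^{-1}$ involves $2^p$ conditional expectations. Under itemwise MCAR, its guaranteed contraction factor is only $1-(1-\eps)^p$.

\subsection{Related work}

\paragraph{Semiparametric theory and nonmonotone missingness.}
The closest efficiency result is that of \citet{berrett}, who attains the bound by iterated nonparametric regression. That theory takes a fixed collection of patterns and a complete sample comparable in size to the incomplete ones. Computing influence functions by alternating projections is classical \citep{bkrw}, as is fitting an augmentation by minimizing variance \citep{rubin}. Odds between patterns also underlie the pattern graphs of \citet{chen}. Our contribution is a convergence rate that involves neither the number of patterns nor the frequency of complete cases.

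\paragraph{Prediction-powered inference.}
\citet{zhao}, \citet{huang} and \citet{xu} give corrections of the prediction-powered type \citep{ppi} for blockwise missingness. Under MCAR, RAY is efficient for monotone patterns and under certain independence conditions. Otherwise its gap is bounded through maximal correlations between blocks of modalities, with constants that grow exponentially in our setting. We use the same correlation operators, but only for patterns that differ by exchanging one modality.

\paragraph{Regression under entrywise missingness.}
\citet{loh}, \citet{goel}, \citet{genans} and \citet{choudhury} correct moments or gradients for missing entries. They study bias and rates of convergence, whereas we study the efficient variance.

\paragraph{Tools.}
Our main identity follows the Bochner method of \citet{bakry}, and is closest to the discrete version of \citet{boudou}. Those works bound the distance from a function to the constants. Here the distance is to the infinite-dimensional range of $\Lop$. The lower bound adapts the logarithmic convexity method of \citet{agmon}.

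\subsection{Contributions}

\paragraph{A dimension-free bound on the efficiency gap.}
Theorem~\ref{thm:gap} bounds the gap of every unbiased estimating function by a sum of $p$ least-squares gains. Theorem~\ref{thm:conditions} gives explicit sufficient conditions, under both MCAR and MAR.

\paragraph{Efficiency with general imputation.}
Theorem~\ref{thm:alg} turns this bound into geometric convergence of a backfitting estimator that is valid for arbitrary fitted functions. Corollary~\ref{cor:loo} identifies when one imputation suffices.

\paragraph{Lower bounds.}
Theorem~\ref{thm:sharp} shows that convergence can become exponentially slow once our threshold is exceeded by a constant factor. Theorem~\ref{thm:lam} shows that $V^\star$ remains the local minimax risk however fast $p$ grows with $N$.

\subsection{Organization and notation}
Section~\ref{sec:est} defines the estimator, Section~\ref{sec:gap} bounds its efficiency gap, and Section~\ref{sec:lower} gives the lower bounds. Proofs are in the Appendix. Sums over $j\ne l$ run over ordered pairs. Norms and inner products of random variables are those of $L^2$, and $L^2(Z_r)$ is the space of square-integrable functions of $Z_r$.

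\section{Estimation under MAR}\label{sec:est}

\subsection{A motivating example}

Let $\psi=\psi(Z_1)$ under itemwise MCAR. The available-case function is $\Ind(1\in R)\psi/(1-\eps)$. Imputing $\psi$ from whichever other modalities were observed gives the leave-one-out function
\begin{equation}\label{eq:loo}
\varphi^{\rm loo}=\A_{R-1}\psi+\frac{\Ind(1\in R)}{1-\eps}\,(\psi-\A_{R-1}\psi).
\end{equation}
This is the best correction that contrasts units with and without modality $1$. It need not be efficient, because a similar contrast for another modality may remove more variance. We may therefore continue, one modality at a time. The question is whether these small steps can stall far from $\varphi^\star$.

\subsection{Single-modality corrections}

Define
\[
\xi_j=\Ind(j\in R)\,\kappa_{R,j}-\Ind(j\notin R).
\]
A \emph{correction for modality $j$} is a square-integrable function $\xi_jb(O_{-j})$. Let $Q_j$ be the orthogonal projection onto these corrections. Computing $Q_j\varphi$ amounts to regressing $\varphi/\xi_j$ on $O_{-j}$ with weights $\xi_j^2$. Every unit contributes to this regression, and subtracting $Q_j\varphi$ lowers the variance by $\|Q_j\varphi\|^2$.

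If $\psi$ depends only on $Z_u$, we start from
\begin{equation}\label{eq:init}
\varphi^{(0)}=\Ind(R\supseteq u)\,\psi(Z_u)\sum_{s\subseteq u}\frac{\pi_{R\setminus s}}{\pi_R}.
\end{equation}
The choice $u=[p]$ is allowed, and sums of such targets are handled term by term.

\begin{proposition}\label{prop:valid}
Every correction is observable and has conditional mean zero given $Z$. The function $\varphi^{(0)}$ is observable and unbiased for $\psi$, and $\|\varphi^{(0)}\|^2\le(1+\kappa_+)^{|u|}\|\psi\|^2$.
\end{proposition}

Only propensities of subpatterns of $R$ appear. We thus avoid the tail propensities $\mathbb P(R\supseteq s\mid Z)$, whose dependence on unobserved values obstructs the direct MAR version of RAY.

\subsection{The backfitting estimator}

\begin{algorithm}\label{alg}
Start from an unbiased $\varphi^{(0)}$.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*,itemsep=1pt]
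\item For $t=1,\dots,T$, draw $j_t$ uniformly from $[p]$, independently of the past. Fit a correction $\xi_{j_t}\hat b_t(O_{-j_t})$ to $\varphi^{(t-1)}$ by least squares, and subtract it to obtain $\varphi^{(t)}$.
\item Report $\hat\theta=N^{-1}\sum_{i=1}^N\varphi^{(T)}(O_i)$.
\end{enumerate}
\end{algorithm}

Step 1 must be independent of $O_1,\dots,O_N$. It may use any learner, trained on a separate fold or on masked draws from a possibly misspecified generative model. Evaluating $\varphi^{(T)}$ takes $T$ predictions, with no nested imputation.

\begin{remark}[Z-estimation]\label{rem:Z}
For a full-data estimating function $\psi^F$, the optimal observed-data version is $\Lop\M^{-1}\psi^F(\cdot,\theta^\star)$, so our bounds on the gap apply to each of its components. Corrections fitted at a preliminary parameter value and then held fixed change neither the population equation nor its Jacobian.
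\end{remark}

\section{Efficiency gap of the backfitting estimator}\label{sec:gap}

\subsection{Bounding the efficiency gap}

For a pattern $r$ and functions $f_j\in L^2(Z_{r-j})$, $j\in r$, let
\begin{equation}\label{eq:Gamma}
\begin{split}
\Gamma_r(f)={}&\sum_j\E\big[\pi_{r-j}(1+\kappa_{r,j})f_j^2\big]
+\sum_{j\ne l}\E\big[\pi_{r-jl}\Cov(f_j,f_l\mid Z_{r-jl})\big]\\
&-\sum_{j\ne l}\E\Big[\Big(\pi_{r-jl}-\frac{\pi_{r-j}\pi_{r-l}}{\pi_r}\Big)f_jf_l\Big].
\end{split}
\end{equation}
The second sum measures dependence between two modalities given the rest of the pattern. The third measures dependence between their missingness indicators.

\begin{definition}[Curvature]\label{def:curv}
The \emph{curvature} $\gamma$ is the largest number such that, for all $r$ and $f$,
\[
\Gamma_r(f)\ge\gamma(1+\kappa_+)\sum_{j\in r}\E[\pi_{r-j}f_j^2].
\]
\end{definition}

Taking $|r|=1$ shows that $\gamma\le1$. The definition involves neither the target nor $\M^{-1}$.

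\begin{theorem}[Efficiency gap]\label{thm:gap}
If $\gamma>0$, then for every $\psi\in L^2(P)$ and every $\varphi$ unbiased for $\psi$,
\[
\max_j\|Q_j\varphi\|^2\ \le\ \Gap(\varphi)\ \le\ \frac1\gamma\sum_{j=1}^p\|Q_j\varphi\|^2 .
\]
\end{theorem}

The standard argument for random projection methods \citep{strohmer} converts this inequality into a convergence rate.

\begin{theorem}[Validity and efficiency]\label{thm:alg}
Conditionally on Step 1, $\hat\theta$ is unbiased with variance $\Var(\varphi^{(T)})/N$, whatever corrections were fitted. Suppose further that $\gamma>0$ and that each regression has expected excess risk $\E\|\xi_{j_t}\hat b_t-Q_{j_t}\varphi^{(t-1)}\|^2\le\eta$. Then
\begin{equation}\label{eq:oracle}
N\,\E(\hat\theta-\theta)^2\le V^\star+e^{-\gamma T/p}\,\Gap(\varphi^{(0)})+\frac{p\eta}{\gamma}.
\end{equation}
\end{theorem}

With the starting point \eqref{eq:init}, the middle term is at most $\delta\|\psi\|^2$ once
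\[
T\ge\frac p\gamma\Big\{|u|\log(1+\kappa_+)+\log\frac1\delta\Big\}.
\]
For fixed $\gamma$ and $\kappa_+$, this is linear in $p$ when $|u|$ is bounded, and quadratic for an arbitrary target. Given Step 1, $\hat\theta$ is an average of independent terms, so Wald intervals are valid under the usual Lindeberg condition. Their validity does not require $\gamma>0$.

\subsection{When the curvature is positive}

For $j\ne l$ in $r$, define
\[
\rho_{jl}(r)=\|\A_{r-j}\A_{r-l}-\A_{r-jl}\|,\qquad
\omega_{jl}(r)=\frac{\pi_r\pi_{r-jl}}{\pi_{r-j}\pi_{r-l}}-1,
\]
and set both diagonals to zero. The first quantity is the maximal correlation of $Z_j$ and $Z_l$ given $Z_{r-jl}$, in the sense of \citet{xu}. The second is a conditional odds ratio minus one. Let $\bar\rho$ and $\bar\omega$ be the suprema of the largest eigenvalues of these matrices, over patterns and data values.

\begin{theorem}[Sufficient conditions]\label{thm:conditions}
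Under Assumption~\ref{as:mar},
\begin{equation}\label{eq:marbound}
\gamma\ge\frac{1+\kappa_--\kappa_+(\bar\rho+\bar\omega)}{1+\kappa_+}.
\end{equation}
Under itemwise MCAR, $\gamma=1-\eps\beta$ for a constant $\beta\in[0,\bar\rho]$ depending only on $P$. This constant obeys the following bounds.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item \emph{(Markov chains)} If $Z_1,\dots,Z_p$ is any Markov chain, then $\beta\le2$.
\item \emph{(Walk-summable copulas)} Suppose $P$ has a nondegenerate Gaussian copula whose matrix of absolute partial correlations, with zero diagonal, has spectral radius below one. Then $\beta<1$, so $\gamma>1-\eps$ at every missing rate.
\item \emph{(General Gaussian copulas)} If $P$ has a Gaussian copula whose correlation matrix has smallest eigenvalue $\lambda>0$, then $\beta\le3(\lambda^{-1}-1)$. In particular, $\gamma\ge\lambda$ when $\eps\le\lambda/3$.
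\item \emph{(Stable imputation densities)} Suppose $P$ has a positive density $\mathsf p$ with respect to a product measure. Then $\beta\le\sup_{r,z}\lambda_{\max}\{H(r,z)\}$, where $H_{jj}=0$ and
\[
H_{jl}(r,z)=\frac{\mathsf p(z_j\mid z_{r-jl})}{\mathsf p(z_j\mid z_{r-j})}-1\qquad(j\ne l\text{ in }r).
\]
\end{enumerate}
\end{theorem}

Here a Gaussian copula means that the modalities are strictly increasing transforms of jointly Gaussian variables. The class in (ii) is that of \citet{walk}. It includes all nondegenerate Gaussian laws with nonnegative partial correlations, all Gaussian tree models, and their marginals. It requires no decay of correlation.

\begin{example}[One common factor]\label{ex:factor}
Let $Z$ be Gaussian with all correlations equal to $\varrho\in(0,1)$. The maximal correlation between two halves of $Z$ tends to one as $p$ grows. However, $\rho_{jl}(r)=\varrho/\{1+(|r|-2)\varrho\}$, so every row of $\rho(r)$ sums to less than one and $\gamma>1-\eps$.
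\end{example}

\begin{example}[Intermittent nonresponse]
Suppose response at visit $j$ depends on the past only through what was recorded at visit $j-1$. Let the odds of nonresponse lie in $[\kappa_1,\kappa_0]$ with $\kappa_1>0$, and let the previous record change the probability of either outcome by a factor of at most $c$. Then we may take $\kappa_+=c\kappa_0$. Only adjacent visits have $\omega_{jl}\ne0$, so $\bar\omega\le2(c^2-1)$. Thus $c\kappa_0\{\bar\rho+2(c^2-1)\}<1$ gives positive curvature for any number of visits.
\end{example}

Theorem~\ref{thm:gap} can also certify a closed-form estimator.

\begin{corollary}[One imputation]\label{cor:loo}
Under itemwise MCAR with $\gamma>0$ and $\psi=\psi(Z_1)$,
\[
\Gap(\varphi^{\rm loo})\le\frac{\eps\kappa^2}{\gamma}\,\Var(\psi)\sum_{r\ni1}\pi_r\sum_{j\in r}\rho_{1j}(r)^4 .
\]
\end{corollary}

In case (iii), the proof shows that $\sum_j\rho_{1j}(r)^2\le\lambda^{-1}-1$. Hence, for fixed $\lambda$ and $\eps\le\lambda/3$, the estimator \eqref{eq:loo} is asymptotically efficient whenever $\max_{r,j}\rho_{1j}(r)\to0$. The other modalities may still be highly informative jointly.

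\section{Lower bounds}\label{sec:lower}

\subsection{Sharpness of the threshold}

Under itemwise MCAR, $\eps\bar\rho<1$ suffices for Theorems~\ref{thm:gap} and~\ref{thm:alg}. The constant one cannot be replaced by an arbitrarily large constant.

\begin{theorem}\label{thm:sharp}
There are universal constants $C,\eps_0>0$ with the following property. For $\eps\le\eps_0$, an integer $n\ge1$ and $p=\lceil40n/\eps\rceil$, there exist a nondegenerate Gaussian law with $\eps\bar\rho\le C$, a mean-zero $\psi$, and a nonzero $\varphi$ unbiased for $\psi$, such that
\[
V^\star\le2^{-n}\|\varphi\|^2,\qquad\sum_j\|Q_j\varphi\|^2\le n2^{-n}\|\varphi\|^2 .
\]
Started at $\varphi$ and run with exact regressions, Algorithm~\ref{alg} has $\E\|\varphi^{(T)}\|^2\ge\|\varphi\|^2/4$ for all $T\le2^{n-1}$.
\end{theorem}

\subsection{The efficiency bound without complete cases}

Classical theory establishes $V^\star$ as a lower bound by letting $N\to\infty$ with $p$ fixed. It leaves open whether a slightly biased estimator could do better when $N\pi_{[p]}\to0$. The next result excludes this possibility.

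\begin{theorem}[Local minimax bound, uniformly in $p$]\label{thm:lam}
Fix $\eps\in(0,1)$ and positive constants $\gamma_0,K,k,B$. For each $N$, let $P_N$ be a law on any number of modalities, observed under itemwise MCAR at rate $\eps$. Suppose that $\gamma\ge\gamma_0$ and
\begin{equation}\label{eq:K}
\sum_{l\in r}\frac{\rho_{jl}(r)}{1-\rho_{jl}(r)^2}\le K\qquad\text{for all }r\text{ and }j\in r.
\end{equation}
Let $\psi_N$ depend on at most $k$ modalities, with mean zero and variance one under $P_N$, and $|\psi_N|\le B$. Write $V_N^\star$ for its efficiency bound, and let $\mathcal P_N=\{P'\ll P_N:|dP'/dP_N-1|\le N^{-1/8}\}$. Then
\[
\liminf_{N\to\infty}\ \inf_{\tilde\theta}\ \sup_{P'\in\mathcal P_N}\frac{N\,\E_{P'}(\tilde\theta-\E_{P'}\psi_N)^2}{V_N^\star}\ \ge\ 1,
\]
where the infimum is over all estimators.
\end{theorem}

Example~\ref{ex:factor} satisfies \eqref{eq:K} with $K=1/(1-\varrho^2)$. For given fitted corrections, $\hat\theta$ is unbiased throughout $\mathcal P_N$, and its variance there exceeds that under $P_N$ by a factor of at most $1+N^{-1/8}$. It therefore attains this lower bound whenever $\Gap(\varphi^{(T)})\to0$.

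\section{Discussion}

Under positive curvature, an estimating function that cannot be improved much one modality at a time cannot be improved much at all. This replaces an inversion over $2^p$ patterns by a sequence of ordinary regressions, each using every unit.

Several limitations remain. We assume known propensities and positive probability for every pattern, which excludes designs with a few fixed blocks. Theorem~\ref{thm:alg} counts regressions; the requirement $p\eta\to0$ is a condition on the learner and its training data. Theorem~\ref{thm:lam} is proved only under itemwise MCAR and \eqref{eq:K}. Finally, the target in Theorem~\ref{thm:sharp} is a polynomial of high degree. We do not know whether targets involving few modalities can be estimated efficiently by such corrections beyond the threshold.

\newpage
\begin{center}\Large Supplementary Materials\end{center}
\appendix

\section{Proofs for the efficiency-gap theory}

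Assumption~\ref{as:mar} gives $\pi_{[p]}\ge(1+\kappa_+)^{-p}$ and $\pi_r\ge\kappa_-^{\,p-|r|}\pi_{[p]}$. Hence every component $\varphi_r$ is square-integrable under $P$, the correction spaces are closed, and $\M$ is invertible. These crude bounds do not enter the constants below.

\subsection{Proof of Proposition~\ref{prop:valid}}
\begin{proof}
Under MAR, $\pi_s$ is a function of $Z_R$ whenever $s\subseteq R$, which gives observability. Pairing $s$ with $s+j$,
\[
\E[\xi_jb(O_{-j})\mid Z]=\sum_{s\not\ni j}(\pi_{s+j}\kappa_{s+j,j}-\pi_s)\,b(s,Z_s)=0 .
\]
Write $\varphi^{(0)}=w\psi$. Then $\E[w\mid Z]=\sum_{r\supseteq u}\sum_{s\subseteq u}\pi_{r\setminus s}=1$, because each pattern occurs once in the double sum. Also $0\le w\le\sum_{s\subseteq u}\kappa_+^{|s|}=(1+\kappa_+)^{|u|}$, so $\E[w^2\mid Z]\le(1+\kappa_+)^{|u|}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
\begin{proof}
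\emph{Step 1: define a gradient and find its adjoint.}
Consider families $b=(b_{j,s})_{j\notin s}$ with $b_{j,s}\in L^2(Z_s)$. Put $\|b_j\|^2=\sum_{s\not\ni j}\E[\pi_sb_{j,s}^2]$ and $\|b\|^2=\sum_j\|b_j\|^2$. Define the bounded operator
\[
(D\varphi)_{j,s}=\A_s\varphi_{s+j}-\varphi_s .
\]
View $b_j$ as a function of $O_{-j}$. Since $\pi_sb_{j,s}$ is $Z_s$-measurable,
\[
\langle\xi_jb_j,\varphi\rangle=\sum_{s\not\ni j}\E[\pi_sb_{j,s}(D\varphi)_{j,s}],\qquad
\|\xi_jb_j\|^2=\sum_{s\not\ni j}\E[\pi_s(1+\kappa_{s+j,j})b_{j,s}^2].
\]
Thus $D^*b=\sum_j\xi_jb_j$. Maximizing $\langle\xi_jb_j,\varphi\rangle^2/\|\xi_jb_j\|^2$ over $b_j$ gives
\begin{equation}\label{eq:QD}
\frac{\|(D\varphi)_j\|^2}{1+\kappa_+}\le\|Q_j\varphi\|^2\le\frac{\|(D\varphi)_j\|^2}{1+\kappa_-}.
\end{equation}
Under itemwise MCAR the two bounds agree, and
\begin{equation}\label{eq:Qmcar}
\|Q_j\varphi\|^2=\eps\sum_{r\ni j}\pi_r\|\A_{r-j}\varphi_r-\varphi_{r-j}\|^2 .
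\end{equation}

\emph{Step 2: identify the kernel.}
By the tower property, $D\varphi=0$ if and only if $\varphi=\Lop h$ for some $h$, namely $h=\varphi_{[p]}$. Let $\Pi$ project onto this kernel. If $\varphi$ is unbiased for $\psi$, then
\[
\langle\varphi-\varphi^\star,\Lop h\rangle=\E\Big[h\sum_r\pi_r(\varphi_r-\varphi_r^\star)\Big]=0
\]
for every $h$. Hence $\Pi\varphi=\varphi^\star$. By \eqref{eq:QD}, $Q_j\varphi^\star=0$, so $\|Q_j\varphi\|\le\|\varphi-\varphi^\star\|$. This proves the lower bound.

\emph{Step 3: establish a Bochner identity.}
Let $g=D\varphi$. Then $(D^*g)_r=U_r-W_r$, where
\[
U_r=\sum_{j\in r}\kappa_{r,j}g_{j,r-j},\qquad W_r=\sum_{j\notin r}g_{j,r}.
\]
Write $\sum'$ for the sum over $s$ and ordered pairs $j\ne l$ outside $s$. In each term let $\bar g_j=\A_sg_{j,s+l}$ and $\bar g_l=\A_sg_{l,s+j}$. Expanding, and using $\pi_{s+j}\kappa_{s+j,j}=\pi_s$,
\begin{align*}
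\sum_r\E[\pi_rW_r^2]&=\|g\|^2+\sum\nolimits'\E[\pi_sg_{j,s}g_{l,s}],\\
2\sum_r\E[\pi_rU_rW_r]&=\sum\nolimits'\E[\pi_s(g_{j,s}\bar g_l+g_{l,s}\bar g_j)].
\end{align*}
Because $g$ is a gradient, the tower property gives
\[
\bar g_j-g_{j,s}=\A_s(\varphi_{s+j+l}-\varphi_{s+j}-\varphi_{s+l}+\varphi_s)=\bar g_l-g_{l,s}=:S_{jl,s}.
\]
Therefore $g_{j,s}g_{l,s}-g_{j,s}\bar g_l-g_{l,s}\bar g_j=S_{jl,s}^2-\bar g_j\bar g_l$, and
\[
\|D^*g\|^2=\|g\|^2+\sum_r\E[\pi_rU_r^2]-\sum\nolimits'\E[\pi_s\bar g_j\bar g_l]+\sum\nolimits'\E[\pi_sS_{jl,s}^2].
\]
Index the third term by $r=s+j+l$, and put $f^r_j=g_{j,r-j}$. We have $\|g\|^2=\sum_r\sum_{j\in r}\E[\pi_{r-j}(f_j^r)^2]$ and
\begin{align*}
\pi_rU_r^2&=\sum_j\pi_{r-j}\kappa_{r,j}(f_j^r)^2+\sum_{j\ne l}\frac{\pi_{r-j}\pi_{r-l}}{\pi_r}f_j^rf_l^r,\\
\E[\pi_s\bar g_j\bar g_l]&=\E[\pi_{r-jl}f_j^rf_l^r]-\E[\pi_{r-jl}\Cov(f_j^r,f_l^r\mid Z_{r-jl})].
\end{align*}
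Comparison with \eqref{eq:Gamma} yields
\begin{equation}\label{eq:bochner}
\|D^*D\varphi\|^2=\sum_r\Gamma_r(f^r)+\sum\nolimits'\E[\pi_sS_{jl,s}^2].
\end{equation}

\emph{Step 4: deduce a spectral gap.}
Let $\Delta=D^*D$ and $\gamma'=\gamma(1+\kappa_+)$. By \eqref{eq:bochner} and Definition~\ref{def:curv}, $\|\Delta\varphi\|^2\ge\gamma'\langle\varphi,\Delta\varphi\rangle$ for every $\varphi$. Since $\Delta$ is bounded and positive semidefinite, its spectrum lies in $\{0\}\cup[\gamma',\infty)$. Consequently,
\[
\|\varphi-\Pi\varphi\|^2\le\frac{\|D\varphi\|^2}{\gamma'}\le\frac1\gamma\sum_j\|Q_j\varphi\|^2,
\]
where the last step uses \eqref{eq:QD}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
Each $\varphi^{(t)}$ is unbiased by Proposition~\ref{prop:valid}, which proves the first assertion. For any correction $y$ for modality $j$, orthogonality gives
\[
\Gap(\varphi-y)=\Gap(\varphi)-\|Q_j\varphi\|^2+\|y-Q_j\varphi\|^2 .
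\]
Averaging over $j_t$ and applying Theorem~\ref{thm:gap},
\[
\E\,\Gap(\varphi^{(t)})\le(1-\gamma/p)\,\E\,\Gap(\varphi^{(t-1)})+\eta .
\]
Iterate this inequality and use $N\E(\hat\theta-\theta)^2=V^\star+\E\,\Gap(\varphi^{(T)})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conditions}}
\begin{proof}
\emph{Step 1: the general bound.}
Let $v_j^2=\E[\pi_{r-j}f_j^2]$. The first sum in \eqref{eq:Gamma} is at least $(1+\kappa_-)|v|^2$. Apply the definition of $\rho_{jl}(r)$ to $\pi_{r-jl}^{1/2}f_j$ and $\pi_{r-jl}^{1/2}f_l$. Since $\pi_{r-jl}\le\kappa_+\min(\pi_{r-j},\pi_{r-l})$,
\[
\big|\E[\pi_{r-jl}\Cov(f_j,f_l\mid Z_{r-jl})]\big|\le\kappa_+\rho_{jl}(r)v_jv_l .
\]
So the second sum is at least $-\kappa_+\bar\rho|v|^2$. The third sum equals
\[
\E\Big[\pi_r\sum_{j\ne l}\omega_{jl}(r)(\kappa_{r,j}f_j)(\kappa_{r,l}f_l)\Big]\le\kappa_+\bar\omega|v|^2,
\]
where $\bar\omega\ge0$ because $\omega(r)$ has zero trace. This proves \eqref{eq:marbound}.

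Under itemwise MCAR the third sum vanishes. Then $\gamma=1-\eps\beta$, where $\beta$ is the smallest constant such that
\begin{equation}\label{eq:beta}\sum_{j\ne l}\E\Cov(f_j,f_l\mid Z_{r-jl})\ge-\beta\sum_j\|f_j\|^2\qquad\text{for all }r,f.
\end{equation}
Taking a single nonzero $f_j$ gives $\beta\ge0$, and the preceding argument gives $\beta\le\bar\rho$.

\emph{Step 2: parts (i) and (iv).}
A subsequence of a Markov chain is Markov. Thus $\rho_{jl}(r)=0$ unless $j,l$ are consecutive in $r$. Since all entries are at most one, $\bar\rho\le2$. For (iv), writing out the densities gives
\[
\E[(\A_{r-jl}f_j)(\A_{r-jl}f_l)]=\E[(1+H_{jl})f_jf_l].
\]
The matrix $H$ is symmetric, and the left side of \eqref{eq:beta} equals $-\E[f^\top Hf]$.

\emph{Step 3: part (ii).}
All quantities depend only on the $\sigma$-fields of the modalities, so take $Z$ Gaussian with unit variances. Let $h_k$ be the orthonormal Hermite polynomials. For a standard Gaussian pair $(X,Y)$ with correlation $\varrho$,
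\begin{equation}\label{eq:mehler}
\E[h_k(X)\mid Y]=\varrho^kh_k(Y).
\end{equation}
Hence $\rho_{jl}(r)$ is the absolute partial correlation in the marginal law of $Z_r$.

Set $v=\{I-\rho([p])\}^{-1}\mathbf 1$. Then $v>0$ and $\rho([p])v<v$, so a diagonal rescaling makes the precision matrix strictly diagonally dominant. Marginal precision matrices are Schur complements, and Schur complements preserve strict diagonal dominance. Each $\rho(r)$ is therefore similar to a nonnegative matrix with row sums below one. This gives $\bar\rho<1$.

\emph{Step 4: part (iii).}
Fix $r$. Let $\Omega$ be the precision matrix of $Z_r$, rescaled to have unit diagonal. The unscaled diagonal entries are at least one, so $\lambda_{\max}(\Omega)\le\lambda^{-1}$. The signed partial correlations are $\varrho_{jl}=-\Omega_{jl}$, and
\begin{equation}\label{eq:rows}
\sum_{l\ne j}\varrho_{jl}^2=(\Omega^2)_{jj}-1\le\lambda^{-1}-1 .
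\end{equation}
Let $e_j$ be the standardized residual of $Z_j$ given $Z_{r-j}$, and put $c_j=e_jf_j$. Independence gives $\|c_j\|=\|f_j\|$.

Condition on $Z_{r-jl}$, write $\varrho=\varrho_{jl}$, and standardize $(Z_l,Z_j)$ to $(X,Y)$. Then
\[
e_j=\frac{Y-\varrho X}{\sqrt{1-\varrho^2}},\quad e_l=\frac{X-\varrho Y}{\sqrt{1-\varrho^2}},\quad
f_j=\sum_ka_kh_k(X),\quad f_l=\sum_kb_kh_k(Y).
\]
For polynomials $f_j,f_l$, Gaussian integration by parts in $e_j$ and then $e_l$ gives
\[
\E[c_jc_l\mid Z_{r-jl}]=-\varrho\sum_{k\ge0}\varrho^ka_kb_k+(1-\varrho^2)\sum_{k\ge1}k\varrho^{k-1}a_kb_k .
\]
This extends to $L^2$ by continuity. By \eqref{eq:mehler},
\[
\Cov(f_j,f_l\mid Z_{r-jl})=\varrho\,\E[c_jc_l\mid Z_{r-jl}]+\sum_kd_ka_kb_k,
\]
where $d_0=\varrho^2$, $d_1=2\varrho^3$, and $d_k=\varrho^k(1+\varrho^2)-k\varrho^k(1-\varrho^2)$ for $k\ge2$. The last two terms have the same sign. Each is at most $2\varrho^2$ in absolute value, because $(1-x)x^{k/2-1}\le2/k$ on $[0,1]$. Thus $|d_k|\le2\varrho^2$ for all $k$.

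Taking expectations and summing, the left side of \eqref{eq:beta} is at least
\[
\E[c^\top(I-\Omega)c]-2\sum_{j\ne l}\varrho_{jl}^2\|f_j\|\|f_l\|
\ \ge\ -3(\lambda^{-1}-1)\sum_j\|f_j\|^2,
\]
by \eqref{eq:rows}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:loo}}
\begin{proof}
Apply \eqref{eq:Qmcar} to $\varphi^{\rm loo}$. Terms with $j=1$ or $1\notin r$ vanish by the tower property. For the other terms, put $E_1=\A_{r-j}-\A_{r-1j}$ and $E_2=\A_{r-1}-\A_{r-1j}$. These projections satisfy $\|E_1E_2\|=\rho_{1j}(r)$. Since $\psi$ is $Z_{r-j}$-measurable,
\[
\A_{r-j}\varphi_r^{\rm loo}-\varphi_{r-j}^{\rm loo}=-\kappa E_1E_2\psi=-\kappa E_1E_2E_1(\psi-\theta).
\]
Its squared norm is at most $\kappa^2\rho_{1j}(r)^4\Var(\psi)$. Sum over $r,j$ and use Theorem~\ref{thm:gap}.
\end{proof}

\section{Proofs for the lower bounds}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
\emph{Step 1: construct the law.}
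Let $a=e^{-100}/8$, $c=1-an/p$ and $Z\sim\mathcal N(0,I-c\mathbf 1\mathbf 1^\top/p)$. Note that $40n\le\eps p\le41n$. The precision matrix of $Z_r$ is $I+t\mathbf 1\mathbf 1^\top$, with $t=c/(p-c|r|)\le1/(an)$. Hence $\eps\bar\rho\le41/a=:C$.

Write $S_r=\sum_{j\in r}Z_j$. If $r,r'$ miss $i,i'$ modalities respectively, with $y$ missing from both, then
\begin{equation}\label{eq:cov}
\begin{split}
\Cov(S_r,S_{r'})&=y-ii'/p+an(1-i/p)(1-i'/p),\\
\Var(S_r)&=(1-i/p)(an+ci).
\end{split}
\end{equation}
In particular, $m_i:=\Corr(S_r,S_{[p]})^2=(1-i/p)an/(an+ci)$. Correlations involving $S_\emptyset$ are set to zero. Let $\tilde S_r$ denote the standardized sum, and put $h=h_n(\tilde S_{[p]})$. Symmetry and \eqref{eq:mehler} give $\A_rh=m_i^{n/2}h_n(\tilde S_r)$. Define
\[
\varphi_r=\Ind(p-|r|\ge n)\,\A_rh,\qquad\psi=\E[\varphi\mid Z].
\]

\emph{Step 2: single-modality corrections gain little.}
Let $J=p-|R|$ and $w_i=\mathbb P(J=i)m_i^n$. The gradient $(D\varphi)_{j,s}$ vanishes unless $s$ misses exactly $n$ modalities. Thus $\|D\varphi\|^2=nw_n$, whereas $\|\varphi\|^2\ge w_{2n}$. For $n\le i<2n$,
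\[
\frac{w_{i+1}}{w_i}\ge\frac{\kappa(p-i)}{i+1}\Big(1-\frac1{p-i}\Big)^n\Big(\frac i{i+1}\Big)^n
\ge19\cdot\frac{37}{38}\cdot e^{-1}>2 .
\]
By \eqref{eq:QD}, $\sum_j\|Q_j\varphi\|^2\le n2^{-n}\|\varphi\|^2$.

\emph{Step 3: the efficiency bound is much smaller.}
For independent patterns $R,R'$, equation \eqref{eq:mehler} and Cauchy--Schwarz give
\[
\|\psi\|^2\le\|\varphi\|^2\Big\{\E\big[\Ind(J,J'\ge n)\Corr(S_R,S_{R'})^{2n}\big]\Big\}^{1/2}.
\]
Here the correlation is computed with the patterns held fixed. A binomial variable with mean $\mu$ exceeds $x>\mu$ with probability at most $(e\mu/x)^x$. Therefore $\mathbb P(J>400n)\le e^{-200n}$. The overlap $y$ is binomial with mean at most $41\eps n$, so $\mathbb P(y>an)\le e^{-200n}$ for a sufficiently small universal $\eps_0$.

On the remaining event, $n\le J,J'\le400n$ and $y\le an$. After decreasing $\eps_0$, we have $JJ'/p\le an$, and both variances in \eqref{eq:cov} are at least $n/4$. The absolute correlation is then at most $8a=e^{-100}$. It follows that $\|\psi\|^2\le2e^{-100n}\|\varphi\|^2$. Complete-case weighting is unbiased and $\pi_{[p]}\ge e^{-82n}$, so
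\[
V^\star\le\|\psi\|^2/\pi_{[p]}\le2^{-n}\|\varphi\|^2 .
\]

\emph{Step 4: backfitting stalls.}
With $\bar Q=p^{-1}\sum_jQ_j$, the mean iterate is $(I-\bar Q)^T\varphi$. Since $0\preceq\bar Q\preceq I$, Step 2 gives
\[
\langle\varphi,(I-\bar Q)^T\varphi\rangle\ge\|\varphi\|^2-T\langle\varphi,\bar Q\varphi\rangle\ge\|\varphi\|^2/2
\]
for $T\le2^{n-1}$. Cauchy--Schwarz and Jensen's inequality finish the proof.
\end{proof}

\subsection{Logarithmic convexity in the missing rate}

Let $\M_s$ be the operator $\M$ under itemwise MCAR at rate $1-e^{-s}$. For $f\in L^2(P)$, put $V_f(s)=\langle f,\M_s^{-1}f\rangle$. In particular, $V_f(0)=\|f\|^2$.

\begin{lemma}\label{lem:convex}
Suppose \eqref{eq:K} holds and the curvature is at least $\gamma_1>0$ for all $s\in(0,s_1]$. Let $c=4K(1+K)+4K^2/\gamma_1$. For every $f\ne0$, the function $\nu=(\log V_f)'$ is nonnegative, and $e^{cs}\nu(s)$ is nondecreasing on $[0,s_1]$.
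\end{lemma}

\begin{proof}
\emph{Step 1: differentiate the efficiency bound.}
Fix $s>0$ and suppress it from the notation. Increasing $s$ deletes each observed modality at unit rate. Hence
\[
\M'=-\sum_r\pi_r\sum_{j\in r}(\A_r-\A_{r-j}),\qquad
\M''=\sum_r\pi_r\sum_{j,l\in r}(\A_r-\A_{r-j}-\A_{r-l}+\A_{r-jl}).
\]
Let $h=\M^{-1}f$, and define
\[
\zeta_r=\sum_{j\in r}(\A_r-\A_{r-j})h,\qquad i_j(r)=\|(\A_r-\A_{r-j})h\| .
\]
Then $V_f=\|\Lop h\|^2$ and
\begin{equation}\label{eq:V1}
V_f'=-\langle h,\M'h\rangle=\langle\Lop h,\zeta\rangle=\sum_r\pi_r\sum_{j\in r}i_j(r)^2\ge0 .
\end{equation}
Since $\zeta$ is unbiased for $-\M'h$, we have $\langle\M'h,\M^{-1}\M'h\rangle=\|\Pi\zeta\|^2$. Put $C_{jl}^r=\A_{r-j}\A_{r-l}-\A_{r-jl}$. Expanding the square gives
\[
\|\zeta\|^2=\langle h,\M''h\rangle+\sum_r\pi_r\sum_{j\ne l}\langle h,C_{jl}^rh\rangle .
\]
Substitution into $V_f''=2\langle\M'h,\M^{-1}\M'h\rangle-\langle h,\M''h\rangle$ yields
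\begin{equation}\label{eq:V2}
V_f''=\|\Pi\zeta\|^2-\|\zeta-\Pi\zeta\|^2+\sum_r\pi_r\sum_{j\ne l}\langle h,C_{jl}^rh\rangle .
\end{equation}
By \eqref{eq:V1} and Cauchy--Schwarz, the first term is at least $(V_f')^2/V_f$.

\emph{Step 2: bound the last term.}
Fix $r$ and $j\ne l$, and write $\rho=\rho_{jl}(r)$. Put $x=(\A_{r-l}-\A_{r-jl})h$ and $y=(\A_{r-j}-\A_{r-jl})h$. Then
\[
\|x\|^2=\langle x,\,y+(\A_r-\A_{r-j})h\rangle\le\|x\|(\rho\|y\|+i_j).
\]
Together with the symmetric inequality, this gives $\|x\|,\|y\|\le(i_j+i_l)/(1-\rho^2)$. Let $\tilde\rho_{jl}=\rho/(1-\rho^2)$, and note that $(1-\rho^2)^{-1}=1+\rho\tilde\rho_{jl}\le1+K$. We obtain
\begin{align*}
\|C_{jl}^rh\|&\le\rho\|x\|\le\tilde\rho_{jl}(i_j+i_l),\\
|\langle h,C_{jl}^rh\rangle|&=|\langle x,y\rangle|\le(1+K)\tilde\rho_{jl}(i_j+i_l)^2 .
\end{align*}
Condition \eqref{eq:K} implies $\sum_{j\ne l}\tilde\rho_{jl}(i_j+i_l)^2\le4K\sum_ji_j^2$. The last term of \eqref{eq:V2} is therefore at least $-4K(1+K)V_f'$.

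\emph{Step 3: apply Theorem~\ref{thm:gap} to the middle term.}
The tower property gives $\A_{r-j}\zeta_r-\zeta_{r-j}=-\sum_{l\in r-j}C_{jl}^rh$. By Theorem~\ref{thm:gap}, \eqref{eq:Qmcar}, Step 2 and Cauchy--Schwarz,
\[
\|\zeta-\Pi\zeta\|^2\le\frac1{\gamma_1}\sum_r\pi_r\sum_{j\in r}\Big\{\sum_{l\in r-j}\tilde\rho_{jl}(i_j+i_l)\Big\}^2\le\frac{4K^2}{\gamma_1}V_f' .
\]
Thus $V_f''\ge(V_f')^2/V_f-cV_f'$, which says $\nu'\ge-c\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lam}}
\begin{proof}
We drop the index $N$. All constants depend only on $\eps,\gamma_0,K,k,B$.

\emph{Step 1: derive continuity and interpolation bounds.}
Let $s_0=-\log(1-\eps)$. Since $\beta\le\bar\rho\le K$, there is a constant $s_1>s_0$ such that the curvature is at least $\gamma_0/2$ on $(0,s_1]$. Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:nu}
\nu(s)\le e^{cs_1}\nu(s')\qquad(0\le s\le s'\le s_1).
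\end{equation}
Proposition~\ref{prop:valid} implies $1\le V_\psi(s)\le e^{ks}$. Averaging \eqref{eq:nu} over $s'\in[s_0,s_1]$ therefore bounds $(\log V_\psi)'$ on $[0,s_0]$ by a constant $C_1$. For $0<\delta<s_0$,
\begin{equation}\label{eq:cont}
V_\psi(s_0-\delta)\ge e^{-C_1\delta}V^\star .
\end{equation}
For a general $f\ne0$, \eqref{eq:nu} gives $\int_0^{s_0-\delta}\nu\le L\int_{s_0-\delta}^{s_0}\nu$, with $L=s_0e^{cs_1}/\delta$. Setting $\alpha=1/(1+L)$, we get, for every $f$,
\begin{equation}\label{eq:interp}
V_f(s_0-\delta)\le V_f(0)^\alpha V_f(s_0)^{1-\alpha}.
\end{equation}

\emph{Step 2: construct a bounded score that is nearly least favorable.}
Write $\M=\M_{s_0}$ and $m=\lfloor\frac14\log_2N\rfloor$. Define
\[
h=\sum_{i=0}^{m-1}(I-\M)^i\psi,\qquad f=(I-\M)^m\psi=\psi-\M h .
\]
The operator $\M$ preserves means and contracts $L^\infty$. Hence $\E h=0$ and $\|h\|_\infty\le2^mB\le N^{1/4}B$. Its spectrum lies in $(0,1]$, where $x(1-x)^{2m}\le1/m$. The spectral theorem gives
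\[
V_f(s_0)\le V^\star,\qquad V_f(0)\le V^\star/m,\qquad\langle\psi,h\rangle\ge\langle h,\M h\rangle=V_{\psi-f}(s_0).
\]
The map $g\mapsto V_g(s)^{1/2}$ is a norm and is nondecreasing in $s$. By \eqref{eq:cont} and \eqref{eq:interp},
\[
\langle h,\M h\rangle^{1/2}\ge V_\psi(s_0-\delta)^{1/2}-V_f(s_0-\delta)^{1/2}
\ge(V^\star)^{1/2}\big(e^{-C_1\delta/2}-m^{-\alpha/2}\big).
\]
Let $N\to\infty$ and then $\delta\to0$. This proves $\langle h,\M h\rangle\ge\{1-o(1)\}V^\star$, uniformly in $p$.

\emph{Step 3: apply the van Trees inequality.}
For $|t|\le\tau:=N^{-3/8}/B$, the law $P_t=(1+th)P$ belongs to $\mathcal P_N$, and its target is $t\langle\psi,h\rangle$. Its observed-data density relative to that of $P$ is $1+t\Lop h$. The Fisher information per observation is thus at most
\[
I_0=\langle h,\M h\rangle/(1-N^{-1/8}).
\]
For a target linear in $t$, the van Trees inequality \citep{gill} bounds the Bayes risk below by the squared slope divided by the sum of the expected sample information and the prior information. The prior proportional to $(1-t^2/\tau^2)^2$ on $[-\tau,\tau]$ has information $10/\tau^2$. Every estimator therefore satisfies
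\[
\sup_{|t|\le\tau}N\,\E_{P_t}(\tilde\theta-\E_{P_t}\psi)^2\ge\frac{\langle\psi,h\rangle^2}{I_0+10B^2N^{-1/4}} .
\]
By Step 2 and $V^\star\ge1$, the right side is at least $\{1-o(1)\}V^\star$.
\end{proof}

\end{document}
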